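\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\tbX}{\widetilde{\boldsymbol{X}}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ELM}{E_{\mathrm{LM}}}
\allowdisplaybreaks

\begin{document}

\title{A Tight Sphere-Packing Bound for Mismatched List Decoding over Positive Binary-Input Channels at Low Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the reliability function of mismatched list decoding on an interval of positive rates, for every binary-input discrete memoryless channel with positive transition probabilities and every finite additive metric whose LM rate is positive. At all rates below a threshold that depends on the channel and the metric, and for all sufficiently large subexponential list sizes (constant sizes included), the optimal error exponent is the sphere-packing exponent with the mutual information replaced by the LM rate. The converse applies to arbitrary codebooks and has two parts: (i) extracting one codeword together with a set of its neighbors whose own distance spectrum is controlled, and (ii) trading a surplus of competing codewords for a more probable channel output. For a fixed composition at low rates, the exponent is strictly below the sphere-packing bound obtained from auxiliary receivers, unless the metric amounts to maximum likelihood after merging outputs. For symmetric very noisy channels, the interval extends to any fixed fraction of the critical rate, and on its upper part a list of size two suffices. The mismatch capacity, and the exponent for a list of size one, are not determined here.
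\end{abstract}

\section{Introduction}

The sphere-packing exponent of a discrete memoryless channel (DMC) is the exact answer to a coding problem. With maximum likelihood (ML) decoding and a sufficiently long list, it is the best achievable error exponent, even at rates where the ordinary reliability function is unknown \cite{Elias,SGB}.

When the decoder must use a given, possibly suboptimal, metric, random coding suggests an analogue: replace the mutual information in the sphere-packing formula by the LM rate of \cite{Hui,CK}. The difficulty is the converse. The classical proof passes to a test channel whose capacity is below the code rate, so its analogue would require the LM rate to be the mismatch capacity of the test channel. This is false in general \cite{CN}. It was claimed for binary inputs by Balakirsky \cite{Bal}, but that claim was refuted in \cite{SSMG}; see \cite{Scarlett26} for an analysis of the proof, and \cite{Survey} for a survey.

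The published converse bounds for mismatched error exponents at positive rates rely on an auxiliary channel or receiver \cite{KG,SBgenie,SB}. Our starting point is the work of Somekh-Baruch \cite{SB}. There, a genie hands the decoder a list of codewords, and the list is split into sub-lists with controlled pairwise statistics. The resulting bound for ordinary decoding is tight at rate zero, where it recovers \cite{BGD}. We are not aware of a published converse that is tight at positive rates for a general binary-input channel and metric.

This paper gives one for list decoding. For every positive binary-input channel and every finite metric with positive LM rate, the formula suggested by random coding is exact at all sufficiently low rates. Thus the error exponent that Balakirsky's claim would have implied is correct in this range, although the claim is not.

As in \cite{SB}, we reduce the codebook to a list with controlled pairwise statistics. Our list, however, is not supplied by a receiver. It is a set of neighbors of one codeword, chosen by a minimality argument, and the channel output is generated afterwards. This avoids a loss that, as we show, is inherent in the auxiliary-receiver sphere-packing bound. The neighbors are found with the moment inequality of Welch and Sidelnikov \cite{Welch,Sid}. The use of distance spectra in converses for the matched reliability function is due to earlier work, including \cite{Litsyn,BM,Bur}.

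Section~\ref{sc:problem} states the problem, and Section~\ref{sc:previous} reviews the relevant bounds. The results appear in Section~\ref{sc:results}, and the main theorem is proved in Section~\ref{sc:proof}. Section~\ref{sc:conclusion} concludes. The remaining proofs are in the appendix.

\section{A Formal Statement of the Problem}\label{sc:problem}

Let $W$ be a DMC with input alphabet $\{0,1\}$ and finite output alphabet $\mathcal Y$. Let $q(x,y)$ be a real-valued metric, extended additively to sequences. Put
\[
w=\min_{x,y}W(y|x),\qquad \ell(y)=q(1,y)-q(0,y),
\]
so that $q(\tx,y)-q(x,y)=(\tx-x)\ell(y)$. We assume throughout that
\begin{equation}\label{eq:assume}
w>0,\qquad \sum_y W(y|1)\ell(y)>\sum_y W(y|0)\ell(y).
\end{equation}
The second condition says that the LM rate is positive. Without it, the mismatch capacity is zero \cite{CN}.

A \emph{list size} is a sequence $L=(L_n)$ of positive integers with $\log L_n=o(n)$; it may be constant. At block length $n$, the decoder outputs the $L_n$ messages whose codewords have the largest metric, with ties broken uniformly. An error occurs if the transmitted message is missing from this list. Let $P_e$ be the error probability for equiprobable messages.

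The reliability function $E_L^q(R)$ is the supremum of $\limsup_n-\frac1n\log P_e$ over all sequences of codebooks with at least $e^{nR}$ messages. We define $E_L^q(R,P)$ in the same way, using only constant-composition codebooks whose compositions converge to $P$. Our lower bounds also hold with $\liminf$ in place of $\limsup$.

Logarithms are natural, $h$ is the binary entropy function, $\bar x=1-x$, and $d_H$ is the Hamming distance.

\section{Previous Bounds and Related Results}\label{sc:previous}

Let $\calF(P)$ be the set of distributions $T=T_{X\tX Y}$ with
\[
T_X=T_{\tX}=P,\qquad \EE_T\big[(\tX-X)\ell(Y)\big]\ge0 .
\]
Write $R(T)=I_T(\tX;X,Y)$ and $D(T)=D(T_{Y|X}\|W|P)$, and define
\begin{equation}\label{eq:ELM}
\ELM(R,P)=\min_{T\in\calF(P):\ R(T)\le R}D(T).
\end{equation}
Replacing $T$ by $T_{XY}T_{\tX|Y}$ keeps it in $\calF(P)$, leaves $D(T)$ unchanged, and lowers $R(T)$ to $I_T(\tX;Y)$. Hence
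\[
\ELM(R,P)=\min_{V:\ I_{\mathrm{LM}}(P,V)\le R}D(V\|W|P),
\]
where the LM rate $I_{\mathrm{LM}}(P,V)$ is the minimum of $I_T(\tX;Y)$ over $T\in\calF(P)$ with $T_{Y|X}=V$.

Both $R(T)$ and $D(T)$ are convex on $\calF(P)$, and $D(T)\le\log(1/w)$. So $\ELM(\cdot,P)$ is convex, nonincreasing, and continuous for $R>0$. If $-\rho(R,P)$ denotes its right derivative, then
\begin{equation}\label{eq:slope}
\rho(R,P)\le \frac{\log(1/w)}{R}.
\end{equation}
The rate at which this slope passes through $1$ is the critical rate.

The following lower bound is a standard consequence of random coding (cf.\ \cite{CK,Merhav}). A proof is included in Appendix~\ref{ap:ach}.

\begin{proposition}\label{pr:ach}
If $R>0$ and $L_n\ge\rho(R,P)$ for all large $n$, then $E_L^q(R,P)\ge\ELM(R,P)$.
\end{proposition}

The mismatched sphere-packing bound of \cite{SBgenie}, recalled in \cite{SB}, is
\begin{equation}\label{eq:genie}
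E_{sp}^q(R,P)=\min_{P_{YZ|X}\in\mathcal W_q(P):\ I(X;Z)\le R}D(P_{Y|X}\|W|P),
\end{equation}
where $Z$ is the finite-valued output of an auxiliary receiver. We need only one property of the set $\mathcal W_q(P)$, obtained by taking the auxiliary variable in its definition to be constant. If $\tX$ is drawn from $P_{X|Z}(\cdot|Z)$, independently of $(X,Y)$ given $Z$, then
\begin{equation}\label{eq:Wq}
\EE q(\tX,Y)\ge\EE q(X,Y).
\end{equation}

\section{Main Results}\label{sc:results}

\subsection{The Main Theorem}

\begin{theorem}\label{th:main}
Assume \eqref{eq:assume}.
\begin{enumerate}
\item[(a)] For every $p\in(0,\frac12]$ there is $R_p>0$ such that, whenever $\min_xP(x)\ge p$, $0<R\le R_p$ and $L_n\ge\log(1/w)/R$,
\[
E_L^q(R,P)=\ELM(R,P).
\]
\item[(b)] There is $R^*>0$ such that, whenever $0<R\le R^*$ and $L_n\ge\log(1/w)/R$,
\[
E_L^q(R)=\sup_P\ELM(R,P).
\]
\end{enumerate}
In both parts, the upper bound holds for every list size.
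\end{theorem}

Some restriction on the rate is to be expected. In the example of \cite{SSMG}, which has one zero transition probability, reliable communication is possible at rates where $\sup_P\ELM(R,P)=0$.

\noindent\textbf{Proof Outline:} Let $T$ attain \eqref{eq:ELM}. We do not show that errors are likely on the test channel $T_{Y|X}$. Instead, we find a codeword $\bx$ with a set $\calN$ of neighbors that is too large to be resolved by an output generated according to $T$.

The competitors in $\calN$ might still be concentrated on a few outputs, each of which has very many of them. In that case we deform the law of the output toward the one that causes a single pairwise error most cheaply. This does not increase the divergence from $W$, and it eventually reduces the number of competitors. We stop when that number is still exponential, but has a small exponent. At that point the competitors overlap so little that their contributions to the error probability add up.

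\subsection{A General Form of the Bound}

Theorem~\ref{th:main} follows from a bound that holds under two single-letter conditions. We first define the quantities in these conditions.

A \emph{kernel} is a conditional distribution $J(y|x,\tx)$. Its \emph{margin} is
\[
\Delta(J)=\sum_y\big[J(y|0,1)-J(y|1,0)\big]\ell(y).
\]
For $s\ge0$, let $J_s(y|x,\tx)\propto W(y|x)e^{s(\tx-x)\ell(y)}$. By \eqref{eq:assume}, $\Delta(J_s)$ increases strictly from a negative value to $\max\ell-\min\ell>0$. Let $s^*>0$ be its zero, and put $J^\circ=J_{s^*}$. Define
\begin{align*}
G_x(t)&=\log\sum_yW(y|x)^{1-t}J^\circ(y|x,\bar x)^t,\\
b(\tau)&=\min_x\Big\{-G_x(\tfrac12)+\tfrac\tau2\big[G_x'(1)-G_x'(0)\big]\Big\},\\
c(\tau)&=\max_x\max\big\{G_x(-\tau)+\tau G_x'(0),\ G_x(1+\tau)-\tau G_x'(1)\big\},\\
\beta(d)&=\max_{0\le\tau\le1/2}\big\{d\,b(\tau)-(1-d)\,c(\tau)\big\}.
\end{align*}
Each $G_x$ is strictly convex and vanishes at $0$ and $1$. Hence $b(\tau)>0$ and $c(\tau)\ge0$. It follows that $\beta$ is nondecreasing and that $\beta(d)\ge b(0)d$.

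Next, let $T\in\calF(P)$ be strictly positive, and put
\[
V=T_{Y|X},\quad \omega=T(\tX\ne X),\quad u(x,y)=\frac{T(\bar x|x,y)}{\omega},\quad d_0=2P(0)P(1).
\]
Let $u_{\min}$ and $u_{\max}$ be the extreme values of $u$. For $0\le d<1/u_{\max}$, let $T^d$ be the distribution under which $(X,Y)\sim P\times V$ and $\tX=\bar X$ with conditional probability $d\,u(X,Y)$. Then $T^\omega=T$, $T^d\in\calF(P)$ and $D(T^d)=D(T)$. Each of the pairs $(X,\tX)=(0,1)$ and $(1,0)$ has probability $d/2$. Define
\[
F(d)=I_{T^d}(\tX;Y|X),\qquad \iota(d)=I_{T^d}(X;\tX),
\]
so that $R(T^d)=\iota(d)+F(d)$.

\begin{definition}
A strictly positive $T\in\calF(P)$ is \emph{admissible} if $\omega<d_0<1/u_{\max}$ and
\begin{enumerate}
\item[(C1)] for some $\kappa>0$, the function $F(d)+\kappa\log(d_0-d)$ attains its maximum over $[0,d_0)$ at $d=\omega$;
\item[(C2)] $F(d)\le\beta(d)$ for all $d\in[0,d_0]$.
\end{enumerate}
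\end{definition}

\begin{theorem}\label{th:general}
Assume \eqref{eq:assume}, and let $T\in\calF(P)$ be admissible. Then $E_L^q(R,P)\le D(T)$ for every $R>R(T)$ and every list size $L$.
\end{theorem}

\subsection{A Comparison to Previous Results}

Let $W(\ell=t|x)$ be the probability that $\ell(Y)=t$ when $x$ is sent. Call $q$ \emph{essentially matched} if
\[
\log\frac{W(\ell=t|1)}{W(\ell=t|0)}
\]
is an affine function of $t$ on the range of $\ell$. On constant-composition codebooks, such a metric performs ML decoding for the channel in which outputs with equal $\ell$ are merged.

\begin{proposition}\label{pr:strict}
If $q$ is not essentially matched, then $\ELM(R,P)<E_{sp}^q(R,P)$ for all $(R,P)$ in Theorem~\ref{th:main}(a), and for every finite alphabet of $Z$.
\end{proposition}

The proof is in Appendix~\ref{ap:strict}. Thus no choice of auxiliary receiver in \eqref{eq:genie} gives the true list-decoding exponent. The main bound of \cite{SB} is of a different kind: it rests on pairwise errors and concerns lists of size one. For such lists, it can be smaller than ours at low rates.

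\subsection{An Example: Symmetric Very Noisy Channels}

Let $y\mapsto\bar y$ be an involution of $\mathcal Y$. Let $Q$ be a positive distribution with $Q(\bar y)=Q(y)$. Suppose that $a(\bar y)=-a(y)$, $\ell(\bar y)=-\ell(y)$ and $\EE_Q[a\ell]>0$. Consider
\begin{equation}\label{eq:noisy}
W(y|x)=Q(y)\big[1+\epsilon(2x-1)a(y)\big],\qquad C_\epsilon=\frac{\epsilon^2(\EE_Q[a\ell])^2}{2\,\EE_Q[\ell^2]},
\end{equation}
and let $P_u$ be the uniform input distribution.

\begin{theorem}\label{th:noisy}
For every $\theta\in(0,\frac14)$ there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, $0<R\le\theta C_\epsilon$ and $L_n\ge\rho(R,P_u)$,
\[
E_L^q(R)=\ELM(R,P_u).
\]
Moreover, for each fixed $t\in(0,1)$, as $\epsilon\to0$,
\begin{equation}\label{eq:limit}
\frac{\ELM(tC_\epsilon,P_u)}{C_\epsilon}\to(1-\sqrt t)^2,\qquad \rho(tC_\epsilon,P_u)\to\frac1{\sqrt t}-1 .
\end{equation}
\end{theorem}

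The proof is in Appendix~\ref{ap:noisy}. The first identity is exact for each fixed $\epsilon<\epsilon_0$. By \eqref{eq:limit}, the critical rate is asymptotic to $C_\epsilon/4$, so the theorem covers any fixed fraction of the rates below it. For $\frac19<\theta_1<\theta_2<\frac14$ and small $\epsilon$, it gives the reliability function for lists of size two on all of $[\theta_1C_\epsilon,\theta_2C_\epsilon]$.

The mismatch need not be small. For instance, take four equiprobable outputs with $(a,\ell)=\pm(1,2)$ and $\pm(2,1)$, so that the decoder interchanges the two reliability classes. Then $C_\epsilon=0.8\,\epsilon^2$, while the Shannon capacity is asymptotic to $1.25\,\epsilon^2$.

\section{Proof of Theorems \ref{th:main} and \ref{th:general}}\label{sc:proof}

Sections~\ref{ss:reduce}--\ref{ss:error} prove Theorem~\ref{th:general}. Sections~\ref{ss:verify} and \ref{ss:finish} deduce Theorem~\ref{th:main}.

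\subsection{A Reduction}\label{ss:reduce}

Suppose that $P_e\le e^{-nE}$ for infinitely many $n$, with $E>0$. From now on, $n$ runs over these values. At least half of the messages have conditional error probability at most $2e^{-nE}$, which is at most $\frac12$ for large $n$. At most $2L_n$ of these messages share any one codeword, since the success probabilities of messages with the same codeword sum to at most $L_n$.

We therefore obtain a set $\calC$ of $e^{n(R-o(1))}$ or more distinct words such that, for every $\bx\in\calC$,
\begin{equation}\label{eq:reliable}
W^n\Big(\big\{\by:\ q(\bx',\by)>q(\bx,\by)\text{ for at least $L_n$ words }\bx'\in\calC\big\}\,\Big|\,\bx\Big)\le2e^{-nE}.
\end{equation}
The words of $\calC$ have a common composition $P_n\to P$. Using only these properties of $\calC$, we show that $E\le D(T)$. Fix $\gamma$ with $0<3\gamma<R-R(T)$.

\subsection{A Codeword and Its Neighbors}

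For a nonempty $\mathcal S\subseteq\calC$, define
\[
A_{\mathcal S}(d)=\frac{\big|\{(\bx,\bx')\in\mathcal S^2:\ d_H(\bx,\bx')=nd\}\big|}{|\mathcal S|},\qquad
\Phi(\mathcal S)=\sum_{d\le d_0}A_{\mathcal S}(d)\,e^{-nF(d)},
\]
where $d$ runs over the nonnegative multiples of $1/n$.

\begin{lemma}\label{lm:moment}
For large $n$, $\Phi(\calC)\ge e^{2n\gamma}$.
\end{lemma}

\begin{proof}
Let $p_n=P_n(1)$. On the type class of $P_n$, put
\[
\mu(\bx,\bx')=\frac{\sum_i(x_i-p_n)(x_i'-p_n)}{np_n(1-p_n)}=1-\frac{d_H(\bx,\bx')}{2np_n(1-p_n)} .
\]
This is a Gram matrix of unit vectors, so all its entrywise powers are positive semidefinite. Write $\langle\cdot\rangle$ for the average over $\calC^2$, and let $k=2\lceil\kappa n/2\rceil$.

The matrix $\mu^k$ has constant row sums. Therefore the uniform distribution on the type class minimizes its quadratic form among all probability vectors. Under the uniform distribution, a pair is at distance $n\omega+O(1)$ with probability $e^{-n(\iota(\omega)+o(1))}$. Since $k$ is even, the other pairs may be dropped, and
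\begin{equation}\label{eq:moment}
\langle\mu^k\rangle\ge\exp\Big\{n\big[\kappa\log(1-\omega/d_0)-\iota(\omega)-o(1)\big]\Big\}.
\end{equation}
Also $\langle\mu^{k+1}\rangle\ge0$, and $k+1$ is odd. Writing $\mu_+=\max\{\mu,0\}$, we get
\[
\langle\mu_+^{k+1}\rangle\ge\tfrac12\langle|\mu|^{k+1}\rangle\ge\tfrac12\langle\mu^k\rangle^{1+1/k}.
\]
So \eqref{eq:moment} also holds with $\langle\mu_+^{k+1}\rangle$ on the left, and hence with its largest term $A_\calC(d)\mu_+^{k+1}/|\calC|$, for some $d$.

Since $A_\calC(d)\le|\calC|$, the value of $\mu$ at this $d$ is bounded below by a positive constant. Thus $d<d_0$ for large $n$, and $\log\mu=\log(1-d/d_0)+o(1)$. By (C1),
\[
\frac1n\log A_\calC(d)\ge R-\iota(\omega)+\kappa\log\frac{d_0-\omega}{d_0-d}-o(1)\ge F(d)+R-R(T)-o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:neighbors}
For large $n$ there are $\bx\in\calC$, $d\in(0,d_0]$, and a set $\calN\subseteq\calC$ of words at distance $nd$ from $\bx$, such that $h(d)\ge\gamma$ and
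\begin{equation}\label{eq:N}
|\calN|=\big\lceil e^{n(F(d)+\gamma)}\big\rceil,\qquad A_\calN(d')\le e^{n(\beta(d')+2\gamma)}\quad\text{for all }d'.
\end{equation}
\end{lemma}

\begin{proof}
Among the nonempty subsets of $\calC$ with $\Phi\ge e^{2n\gamma}$, choose one, $\mathcal S$, that is minimal under inclusion. By averaging, there are $\bx\in\mathcal S$ and $d\le d_0$ such that at least $e^{n(F(d)+2\gamma)}/(n+1)$ words of $\mathcal S$ lie at distance $nd$ from $\bx$. Let $\calN$ consist of $\lceil e^{n(F(d)+\gamma)}\rceil$ of them.

Since $e^{n\gamma}\le|\calN|\le e^{nh(d)}$, we have $h(d)\ge\gamma$. In particular $\bx\notin\calN$, so $\calN$ is a proper subset of $\mathcal S$. Minimality gives $\Phi(\calN)<e^{2n\gamma}$. Together with (C2), this proves the bound on $A_\calN(d')$ for $d'\le d_0$. For $d'>d_0$, use $A_\calN(d')\le|\calN|$ and $F(d)\le\beta(d)\le\beta(d')$.
\end{proof}

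Fix $\bx$, $d$ and $\calN$ as in the lemma. Every word of $\calN$ has the same composition as $\bx$. It therefore differs from $\bx$ in exactly $nd/2$ zeros and $nd/2$ ones of $\bx$, and its joint type with $\bx$ is $T^d_{X\tX}+o(1)$.

\subsection{Two Kernels}

Given a positive kernel $J$, draw $\tbX$ uniformly from $\calN$, and then draw $\bY$ from $J^n(\cdot|\bx,\tbX)$. Let $\bar J$ be the distribution of $\bY$, and put
\begin{equation}\label{eq:xi}
\xi_J=\log\sum_{\bx'\in\calN}\frac{J^n(\bY|\bx,\bx')}{J^n(\bY|\bx,\tbX)}=\log\frac{|\calN|\,\bar J(\bY)}{J^n(\bY|\bx,\tbX)} .
\end{equation}
Thus $e^{-\xi_J}$ is the posterior probability of the drawn word given $\bY$.

Let $J^d=T^d_{Y|X\tX}$ and $J^+=J_{2s^*}$. The entries of $J^d$, $J^\circ$ and $J^+$ are bounded below by a constant $m\in(0,w]$ that does not depend on $d\le d_0$. All the sums to which we apply Chebyshev's inequality therefore have bounded terms that are independent given $\tbX$. We write ``w.h.p.'' for ``with probability tending to one''.

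\begin{lemma}\label{lm:ends}
W.h.p., $\xi_{J^d}\ge n\gamma/2$. Also, w.h.p., $\xi_{J^\circ}\le7n\gamma$.
\end{lemma}

\begin{proof}
First take $J=J^d$. The event $\bar J(\bY)\le e^{-n\gamma/4}V^n(\bY|\bx)$ has probability at most $e^{-n\gamma/4}$. By Chebyshev's inequality, w.h.p.
\[
\log\frac{J^n(\bY|\bx,\tbX)}{V^n(\bY|\bx)}\le n\big(F(d)+\gamma/4\big).
\]
The first claim follows from \eqref{eq:N} and \eqref{eq:xi}.

For $J=J^\circ$ we use a Chernoff bound restricted to typical outputs, in the manner of \cite{Gallager}. Let $z_i$ and $z_i'$ be the indicators of $\tX_i\ne x_i$ and $x_i'\ne x_i$. Put
\[
\lambda_i=\log\frac{J^\circ(Y_i|x_i,\bar x_i)}{W(Y_i|x_i)},\qquad S=\sum_i(2z_i-1)\big(\lambda_i-G'_{x_i}(z_i)\big).
\]
Given $\tbX$, we have $\EE e^{t\lambda_i}=e^{G_{x_i}(z_i+t)}$ and $\EE\lambda_i=G'_{x_i}(z_i)$. In particular, $S\ge-n\gamma$ w.h.p.

The ratio in \eqref{eq:xi} equals $\Lambda(\bx')=\exp\sum_i(z_i'-z_i)\lambda_i$. With $G=G_{x_i}$, the contribution of coordinate $i$ to $\log\EE\big[e^{\tau S}\Lambda(\bx')^{1/2+\tau}\,\big|\,\tbX\big]$ is
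\[
\begin{array}{ll}
G(-\tau)+\tau G'(0)&\text{if }(z_i,z_i')=(0,0),\\
G(1+\tau)-\tau G'(1)&\text{if }(z_i,z_i')=(1,1),\\
G(\frac12)+\tau G'(0)&\text{if }(z_i,z_i')=(0,1),\\
G(\frac12)-\tau G'(1)&\text{if }(z_i,z_i')=(1,0).
\end{array}
\]
Among the coordinates with a given value of $x_i$, the last two patterns occur equally often. Suppose that $d_H(\tbX,\bx')=nd'$, and let $\tau$ attain the maximum in $\beta(d')$. Then the contributions sum to at most $-n\beta(d')$. Averaging over $\tbX$ and using \eqref{eq:N},
\[
\EE\Big[e^{\tau S}\sum_{\bx'\in\calN:\ d_H(\tbX,\bx')=nd'}\Lambda(\bx')^{1/2+\tau}\Big]\le A_\calN(d')e^{-n\beta(d')}\le e^{2n\gamma}.
\]
By Markov's inequality and a union bound, w.h.p.\ the bracket is at most $e^{5n\gamma/2}$ for all $n+1$ values of $d'$. When also $S\ge-n\gamma$, each inner sum is at most $e^{3n\gamma}$. Since $\frac12\le\frac12+\tau\le1$, the corresponding sum of the $\Lambda(\bx')$ is at most $e^{6n\gamma}$. Hence $\xi_{J^\circ}\le6n\gamma+\log(n+1)$.
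\end{proof}

We also need to compare the costs of the two kernels. Define
\[
\calE(J)=\sum_{x,\tx}T^d_{X\tX}(x,\tx)\,D\big(J(\cdot|x,\tx)\,\|\,W(\cdot|x)\big).
\]
By the chain rule, $\calE(J^d)=D(T)+F(d)$. Since $T^d\in\calF(P)$, we have $\Delta(J^d)\ge0$. The exponential form of $J^\circ$, together with $\Delta(J^\circ)=0$, gives for every kernel $J$
\[
\calE(J)=\calE(J^\circ)+\sum_{x,\tx}T^d_{X\tX}(x,\tx)\,D\big(J(\cdot|x,\tx)\,\|\,J^\circ(\cdot|x,\tx)\big)+\frac{d\,s^*}{2}\,\Delta(J).
\]
Consequently,
\begin{equation}\label{eq:cost}
\calE(J^\circ)\le\calE(J^d)=D(T)+F(d).
\end{equation}

\subsection{An Intermediate Kernel and the Error Probability}\label{ss:error}

Fix an integer $r\ge24/(m\gamma)$. Put $K_{-1}=J^d$, $K_{r+1}=J^\circ$, and
\[
K_j=\Big(1-\frac1r\Big)\Big[\Big(1-\frac jr\Big)J^d+\frac jrJ^\circ\Big]+\frac1rJ^+,\qquad 0\le j\le r .
\]
For $0\le j\le r$, linearity of $\Delta$, convexity of $\calE$, \eqref{eq:cost} and $\calE(J^+)\le\log(1/w)$ give
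\begin{equation}\label{eq:Kj}
\Delta(K_j)\ge\Delta(J^+)/r>0,\qquad \calE(K_j)\le D(T)+F(d)+\gamma .
\end{equation}

\begin{lemma}\label{lm:middle}
For large $n$ there is $j\in\{0,\dots,r\}$ such that
\[
\Pr\big(n\gamma/4\le\xi_{K_j}\le8n\gamma\big)\ge\frac1{2(r+1)} .
\]
\end{lemma}

\begin{proof}
Corresponding rows of consecutive kernels are within total variation distance $1/r$. We can therefore couple the two experiments so that they use the same $\tbX$ and, w.h.p., their outputs differ in at most $2n/r$ coordinates.

Changing one output symbol changes $\xi$ by at most $2\log(1/m)$. Passing to the next kernel, with the output held fixed, changes $\xi$ by at most $2n\log(1+1/(rm))$. So, w.h.p.,
\[
|\xi_{K_{j+1}}-\xi_{K_j}|\le\frac{6n}{rm}\le\frac{n\gamma}{4},\qquad -1\le j\le r .
\]

Suppose that the assertion fails for every $j$. By Lemma~\ref{lm:ends}, $\xi_{K_0}\ge n\gamma/4$ w.h.p. Induction on $j$ then gives
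\[
\Pr(\xi_{K_j}>8n\gamma)\ge1-\frac{j+1}{2(r+1)}-o(1),\qquad 0\le j\le r .
\]
Thus $\xi_{J^\circ}>7n\gamma$ with probability at least $\frac12-o(1)$. This contradicts Lemma~\ref{lm:ends}.
\end{proof}

Let $K$ be the kernel $K_j$ given by Lemma~\ref{lm:middle}, and consider its experiment. Given $\tbX$, the difference $q(\tbX,\bY)-q(\bx,\bY)$ has mean $nd\Delta(K)/2$. By \eqref{eq:Kj} and $h(d)\ge\gamma$, this is at least a positive constant times $n$. By Chebyshev's inequality and \eqref{eq:Kj}, for large $n$ the following event $\mathcal G$ has probability at least $\alpha=1/(3(r+1))$:
\begin{gather*}
n\gamma/4\le\xi_K\le8n\gamma,\qquad q(\tbX,\bY)>q(\bx,\bY),\\
\log\frac{K^n(\bY|\bx,\tbX)}{W^n(\bY|\bx)}\le n\big(D(T)+F(d)+2\gamma\big).
\end{gather*}

Let $\mathcal B$ be the set of $\by$ with $\Pr(\mathcal G\mid\bY=\by)\ge\alpha/2$. Then $\bar K(\mathcal B)\ge\alpha/2$. Fix $\by\in\mathcal B$. Each word that realizes $\mathcal G$ with $\by$ has posterior probability at most $e^{-n\gamma/4}$. Hence at least $\frac\alpha2e^{n\gamma/4}$ words have a strictly larger metric than $\bx$, and this number exceeds $L_n$ for large $n$.

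Applying \eqref{eq:xi} and \eqref{eq:N} to any one such word $\bx'$, we get
\[
\bar K(\by)\le\frac{e^{8n\gamma}K^n(\by|\bx,\bx')}{|\calN|}\le e^{n(D(T)+9\gamma)}\,W^n(\by|\bx).
\]
Summing over $\mathcal B$ and using \eqref{eq:reliable},
\[
2e^{-nE}\ge W^n(\mathcal B|\bx)\ge\frac\alpha2\,e^{-n(D(T)+9\gamma)} .
\]
Thus $E\le D(T)+9\gamma$. Letting $\gamma\to0$ proves Theorem~\ref{th:general}.

\subsection{Verifying Admissibility}\label{ss:verify}

\begin{lemma}\label{lm:verify}
Suppose that $R>0$ and $\ELM(R,P)>0$. Then every minimizer $T$ of \eqref{eq:ELM} has $R(T)=R$. Suppose further that $T$ is strictly positive and $d_0u_{\max}<1$, and put $\Gamma=2u_{\max}/(1-d_0u_{\max})$. Then $\omega<d_0$,
\begin{equation}\label{eq:Fbound}
F(d)\le R\,\frac d\omega\,\max_{u_{\min}\le v\le u_{\max}}\frac{1-\omega v}{1-dv}\qquad(0\le d\le d_0),
\end{equation}
and (C1) holds provided that $d_0-\omega\le e^{-\Gamma}/\Gamma$.
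\end{lemma}

\begin{proof}
The distribution with $\tX=X$ and $T_{Y|X}=W$ lies in $\calF(P)$ and has divergence zero. If $R(T)<R$, mixing $T$ with a small amount of it would reduce $D(T)$. This proves the first claim.

Write $\bar u(x)=\EE[u(X,Y)\mid X=x]$. Then $F(d)=\EE[h(d\,\bar u(X))-h(d\,u(X,Y))]$. The second derivative of $v\mapsto-h(dv)$ is $d/(v(1-dv))$. Taylor's formula around $\bar u(X)$, with integral remainder, gives
\begin{equation}\label{eq:rep}
F(d)=\int\frac{d}{v(1-dv)}\,\nu(\mathrm dv),
\end{equation}
where $\nu$ is a nonnegative measure on $[u_{\min},u_{\max}]$ that does not depend on $d$. Since $F(\omega)\le R$, this implies \eqref{eq:Fbound}.

The function $\iota$ is convex and has its minimum, zero, at $d_0$. If $\nu$ were zero, then $T^{d_0}$ would be a minimizer with $R(T^{d_0})=0$, contrary to the first claim. So $F'>0$. If $\omega\ge d_0$, then $(\iota+F)'(\omega)>0$, and a slightly smaller $d$ would again give a minimizer with $R(T^d)<R$. Hence $\omega<d_0$.

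Differentiating \eqref{eq:rep} shows that $0\le F''\le\Gamma F'$ on $[0,d_0]$. Put $g(d)=(d_0-d)F'(d)$ and $\kappa=g(\omega)>0$. The derivative of the function in (C1) has the sign of $g(d)-\kappa$. On $d\ge d_0-1/\Gamma$, a range that contains $\omega$, the function $g$ is nonincreasing. For $d\le d_0-1/\Gamma$,
\[
g(d)\ge\Gamma^{-1}e^{-\Gamma}F'(\omega)\ge(d_0-\omega)F'(\omega)=\kappa .
\]
So $g\ge\kappa$ to the left of $\omega$ and $g\le\kappa$ to its right. This proves (C1).
\end{proof}

\begin{lemma}\label{lm:low}
For every $p\in(0,\frac12]$ there is $R_p>0$ with the following property. If $\min_xP(x)\ge p$ and $0<R\le R_p$, then $\ELM(R,P)>0$ and every minimizer of \eqref{eq:ELM} is admissible.
\end{lemma}

\begin{proof}
By compactness, it suffices to consider minimizers $T_j$ at $(R_j,P_j)$ with $R_j\downarrow0$, $P_j\to P$ and $T_j\to T_\infty$, and to prove the assertions for large $j$.

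Under $T_\infty$, the variable $\tX$ is independent of $(X,Y)$. For such a distribution, the metric constraint reads
\begin{equation}\label{eq:zero}
\sum_y\big[V(y|0)-V(y|1)\big]\ell(y)\ge0 .
\end{equation}
Any $V$ satisfying \eqref{eq:zero}, combined with an independent $\tX$, is feasible at every $(R_j,P_j)$. So $V_\infty=(T_\infty)_{Y|X}$ minimizes $D(V\|W|P)$ subject to \eqref{eq:zero}.

By \eqref{eq:assume}, $V_\infty\ne W$, so $\ELM(R_j,P_j)$ tends to a positive limit. Moreover, $V_\infty$ is strictly positive. Otherwise, we could mix it with a small amount of a positive channel with identical rows. This preserves \eqref{eq:zero} and reduces the divergence, because $t\log t$ has slope $-\infty$ at $0$.

It follows that $T_j$ is strictly positive for large $j$, that $\omega-d_0\to0$, and that $d_0u(x,y)\to P(\bar x)\le1-p$. Hence $\Gamma$ stays bounded, and Lemma~\ref{lm:verify} gives $\omega<d_0$ and (C1). By \eqref{eq:Fbound}, $F(d)\le O(R_j)\,d$ uniformly in $d$. This is at most $b(0)d\le\beta(d)$ for large $j$, which gives (C2).
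\end{proof}

\subsection{Completing the Proof of Theorem \ref{th:main}}\label{ss:finish}

The lower bounds follow from Proposition~\ref{pr:ach} and \eqref{eq:slope}.

For the upper bound in (a), apply Theorem~\ref{th:general} to a minimizer at a rate $R'\in(0,R)$, which is admissible by Lemma~\ref{lm:low}. This gives $E_L^q(R,P)\le\ELM(R',P)$. Now let $R'\uparrow R$.

For (b), choose $R_1>0$ such that $E_1=\ELM(R_1,P_u)>0$, where $P_u$ is uniform. Choose $p\in(0,\frac12]$ with $p\log(1/w)<E_1$, and set $R^*=\min\{R_1,R_p\}$.

Let $R\le R^*$, and suppose that $P_e\le e^{-nE}$ for infinitely many $n$, with $E>0$. Among the messages with conditional error probability at most $2e^{-nE}$, keep those whose codewords have the most frequent composition $P_n$. Pass to a subsequence along which $P_n\to P$.

If $\min_xP(x)\ge p$, the reduction in Section~\ref{ss:reduce} and the argument for (a) give $E\le\ELM(R,P)$.

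Otherwise, say $P(1)<p$. For large $n$, every retained codeword satisfies $W^n(\by|\bx)\ge w^{np}W^n(\by|\boldsymbol 0)$ for all $\by$. The decoder lists only $L_n$ messages, while exponentially many were retained. So some retained message is missing from the list with probability at least $\frac12$ under $W^n(\cdot|\boldsymbol 0)$. Its error probability is then at least $w^{np}/2$, and
\[
E\le p\log(1/w)<E_1\le\ELM(R,P_u).
\]
The case $P(0)<p$ is symmetric. This completes the proof.

\section{Concluding Remarks}\label{sc:conclusion}

For positive binary-input channels at low rates, no codebook improves on the random coding exponent for mismatched list decoding with long lists. This holds even though structured codebooks can improve on the LM rate for binary inputs.

The proof shows why low rates are easier. Conditions (C1) and (C2) are only sufficient, and a stronger bound on the distance spectrum could replace Lemma~\ref{lm:moment}. But the argument also needs the cheapest kernel $J^\circ$ to reveal more about the competitor than the kernel of the test distribution does. For the channels of Theorem~\ref{th:noisy}, this stops being true near the critical rate.

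The binary input alphabet is used in an essential way: it makes every joint type of two codewords symmetric and determined by their distance. Larger input alphabets, channels with zero transition probabilities, lists of size one, and the mismatch capacity lie outside the exact results proved here.

\appendix

\subsection{Proof of Proposition \ref{pr:ach}}\label{ap:ach}

Let $L_0=\max\{1,\lceil\rho(R,P)\rceil\}$. Draw $\lceil e^{nR}\rceil$ codewords independently and uniformly from the type class of $P_n\to P$, and count ties as errors.

Given an output of conditional type $V$, a fixed competitor scores at least as high as the transmitted word with probability at most $e^{-n(I_{\mathrm{LM}}(P_n,V)-o(1))}$. An error requires at least $L_0$ such competitors. By a union bound over $L_0$-tuples and types, and by compactness, the $\liminf$ of the exponent is at least
\[
\min_{T\in\calF(P)}\Big\{D(T)+L_0\max\{I_T(\tX;Y)-R,\,0\}\Big\}\ \ge\ \inf_{R'\ge R}\big\{\ELM(R',P)+L_0(R'-R)\big\}.
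\]
By convexity and $L_0\ge\rho(R,P)$, the right side equals $\ELM(R,P)$.

\subsection{Proof of Proposition \ref{pr:strict}}\label{ap:strict}

Let $P_{YZ|X}$ be feasible in \eqref{eq:genie}, draw $\tX$ as in \eqref{eq:Wq}, and let $T$ be the distribution of $(X,\tX,Y)$. Then $T\in\calF(P)$ and
\[
R(T)\le I(\tX;Z)=I(X;Z)\le R .
\]
So $D(T)\ge\ELM(R,P)$. Suppose that equality holds. We show that $q$ is essentially matched.

By Lemmas~\ref{lm:verify} and \ref{lm:low}, $T$ is strictly positive and $R(T)=R$. The convex program \eqref{eq:ELM} satisfies Slater's condition: take an independent $\tX$ and a positive channel with identical rows. Hence there are multipliers $\sigma,\lambda\ge0$ and functions $f,\tilde f$ such that
\begin{equation}\label{eq:KKT}
\log\frac{V(y|x)}{W(y|x)}+\sigma\log T(\tx|x,y)=\lambda(\tx-x)\ell(y)+f(x)+\tilde f(\tx).
\end{equation}
Here $\sigma>0$, because the minimum without the rate constraint is zero. Subtracting the equations for the two values of $\tx$ shows that $T(1|x,y)=\psi(\ell(y))$, where $\log\frac{\psi(t)}{1-\psi(t)}$ is affine in $t$ with slope $\lambda/\sigma$. Since $R(T)>0$, this slope is nonzero, and $\psi$ is injective.

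The equality $I(\tX;X,Y)=I(\tX;Z)$ and the Markov chain $\tX-Z-(X,Y)$ imply that, almost surely,
\[
\psi(\ell(Y))=\Pr(\tX=1\mid Z)=\Pr(X=1\mid Z).
\]
So $\ell(Y)$ is a function of $Z$, and therefore $\Pr(X=1\mid\ell(Y)=t)=\psi(t)$.

Taking $\tx=x$ in \eqref{eq:KKT} gives $W(y|x)\propto V(y|x)\,T(x|x,y)^\sigma$ for each $x$. Summing over the outputs with $\ell(y)=t$, we find that
\[
\frac{W(\ell=t|1)}{W(\ell=t|0)}\ \propto\ \Big(\frac{\psi(t)}{1-\psi(t)}\Big)^{1+\sigma}.
\]
The logarithm of the right side is affine in $t$, as required.

\subsection{Proof of Theorem \ref{th:noisy}}\label{ap:noisy}

Write $v_\ell=\EE_Q[\ell^2]$, $X^\pm=2X-1$ and $\tX^\pm=2\tX-1$. The metric constraint reads $\EE[\tX^\pm\ell(Y)]\ge\EE[X^\pm\ell(Y)]$. Under $P_u\times W$, the right side equals $\sqrt{2C_\epsilon v_\ell}$.

\emph{The limits \eqref{eq:limit}.} Let $T$ be a minimizer at a rate $R\le C_\epsilon$. Since $D(T)\le D(Q\|W|P_u)=O(\epsilon^2)$ and $R(T)=O(\epsilon^2)$, Pinsker's inequality gives
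\begin{equation}\label{eq:close}
T=P_u\times P_u\times Q+O(\epsilon),
\end{equation}
uniformly in $R$. Expanding the two divergences to second order and applying the Cauchy--Schwarz inequality, we get
\begin{align*}
\EE_T[\tX^\pm\ell(Y)]&\le(1+o(1))\sqrt{2Rv_\ell},\\
\sqrt{2C_\epsilon v_\ell}-\EE_T[X^\pm\ell(Y)]&\le(1+o(1))\sqrt{2D(T)v_\ell}.
\end{align*}
Hence $\ELM(tC_\epsilon,P_u)\ge\big((1-\sqrt t)^2-o(1)\big)C_\epsilon$.

For the reverse inequality, take
\[
V(y|x)=W(y|x)-\alpha_1(2x-1)Q(y)\ell(y),\qquad T(\tx|x,y)=\tfrac12\big[1+\alpha_2(2\tx-1)\ell(y)\big],
\]
with $\alpha_1+\alpha_2=\sqrt{2C_\epsilon/v_\ell}$. This distribution lies in $\calF(P_u)$, and it has $D(T)\sim\alpha_1^2v_\ell/2$ and $R(T)\sim\alpha_2^2v_\ell/2$. Choosing $\alpha_2$ so that $R(T)=tC_\epsilon$ proves the first limit. The second follows because one-sided derivatives of convex functions converge wherever the limit function is differentiable.

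\emph{Admissibility.} Let $0<R\le\theta C_\epsilon$. For small $\epsilon$, $\ELM(R,P_u)>0$ by \eqref{eq:limit} and monotonicity. We have $d_0=\frac12$. By \eqref{eq:close}, $T$ is strictly positive, $\omega\to\frac12$ and $u\to1$, uniformly in $R$. Lemma~\ref{lm:verify} then gives $\omega<d_0$, (C1), and
\begin{equation}\label{eq:Fnoisy}
F(d)\le(1+o(1))\,R\,\frac d{1-d}\qquad(0\le d\le\tfrac12).
\end{equation}

Next, $s^*\sim\epsilon\,\EE_Q[a\ell]/v_\ell$. The value $G_x''(t)$ is $(s^*)^2$ times the variance of $\ell$ under a distribution that tends to $Q$. So $v_-\le G_x''\le v_+$ on $[-\frac12,\frac32]$, for some $v_\pm\sim2C_\epsilon$. This gives $b(\tau)\ge v_-/8+\tau v_-/2$ and $c(\tau)\le v_+\tau^2/2$. Taking $\tau=v_-d/(2v_+(1-d))\le\frac12$,
\[
\beta(d)\ge\frac{v_-d}{8}+\frac{v_-^2d^2}{8v_+(1-d)}\ge\frac{v_-^2}{8v_+}\cdot\frac d{1-d}=(1+o(1))\frac{C_\epsilon}4\cdot\frac d{1-d}.
\]
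Since $\theta<\frac14$, this and \eqref{eq:Fnoisy} prove (C2) for small $\epsilon$.

\emph{Arbitrary codebooks.} Apply the reduction of Section~\ref{ss:reduce} without any restriction on compositions. By the symmetry of \eqref{eq:noisy}, property \eqref{eq:reliable} is preserved when a fixed binary word is added modulo $2$ to all words of $\calC$. By averaging, some such translate has at least $|\calC|/(n+1)$ words of weight $\lfloor n/2\rfloor$.

Apply the proof of Theorem~\ref{th:general} to these words, using a minimizer at a rate $R'\in(0,R)$, and let $R'\uparrow R$. This gives $E_L^q(R)\le\ELM(R,P_u)$. Proposition~\ref{pr:ach} gives the reverse inequality.

\end{document}
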